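# Protecting Individual Information Against Inference Attacks: Σ₂ᵖ-Completeness and Nearly Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before releasing a table, its owner may have to hide extra entries so that association rules do not reveal sensitive values. Li, Shirani-Mehr and Yang showed that deciding whether a safe partial table exists is NP-hard, and that finding an optimal one is NP-hard in each of seven subcases. We prove that the existence problem and the decision versions of all seven subcases are $\Sigma_2^p$-complete. For tables with $n$ entries, the best ratio achievable in expected polynomial time with an NP oracle has exponent $1/2$ in two subcases and exponent $1$ in the other five, unless the polynomial hierarchy collapses. For a large fixed number $k$ of condition attributes, and unless P = NP, the best polynomial-time ratio lies between $\Omega(k/\log k)$ and $O(k)$ in two subcases and is $\Theta(2^k)$ in two more. In the remaining three it exceeds $n^{1-\varepsilon}$ once $k\ge k(\varepsilon)$. These results are for minimum support $0$, minimum confidence $1/2$, and unrestricted categorical domains.

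## 1 Introduction

Removing a sensitive value from a published table does not always protect it. If most patients who resemble a given patient have the same disease, a reader can guess that patient's missing diagnosis. The owner must then withhold further entries, and would like to withhold few.

Li, Shirani-Mehr and Yang [1] formalized this task for an adversary who uses association rules. They proved that the existence problem and the optimization problem are NP-hard. They distinguished seven subcases, according to which parts of the table may be hidden, and showed that each is NP-hard. For their case (a) they gave a greedy algorithm whose ratio is linear in the number of attributes. For their case (b) they gave an algorithm with no stated ratio.

These results do not settle the complexity of the problem, since a record gives rise to exponentially many rules and membership in NP is unclear. Nor do they limit approximation. We address both questions. (i) We show that the problem is complete for the second level of the polynomial hierarchy. (ii) We find the optimal exponent of approximation in every subcase. (iii) For a fixed number $k$ of attributes, we show that the subcases fall into three classes, and that the greedy algorithm of [1] is optimal up to a factor $O(\log k)$ unless P = NP. (iv) We give algorithms for the remaining upper bounds. Section 3 has the exact statements. All lower bounds use minimum support $0$ and minimum confidence $1/2$.

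### 1.1 Related Work

For this model we know of no lower bound stronger than those of [1].

*Hiding rules and entries:* Atallah et al. [2] proved NP-hardness for hiding association rules with the least side effect. Aggarwal et al. [3] protect individual entries against mining, and Cao et al. [4] bound confidences in transaction data. Chakraborty et al. [5] study deletion under weighted dependencies, where computing the leakage is #P-hard. These models differ from the one studied here.

*Approximation at the second level:* Umans [6] introduced the use of disperser-based codes to create $\Sigma_2^p$-hard gaps. Dick and Umans [7] proved an $n^{1/2-\varepsilon}$ lower bound for a DNF minimization problem, with a matching randomized algorithm that uses an NP oracle. Theorem 2(i) has the same form, and Section 5 uses Umans's coding idea. It also uses the expanders of [8], the dyadic search of heavy-hitter algorithms [9], and Valiant's routing through random intermediate nodes [10]. Our additional difficulty is that the owner may hide entries of the gadgets themselves.

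*Covering problems:* Our reduction from two-prover games follows the approach of Lund and Yannakakis [11] and Feige [12]. Their bounds do not apply directly, because patterns on few attributes cannot express arbitrary set systems. Feldman [13] and Khot and Saket [14] met a similar restriction in DNF minimization.

## 2 Data-Privacy Framework

We use the framework of [1]. A table has $N$ records, $k$ *condition attributes* and one sensitive attribute, so it has $n=N(k+1)$ entries. We call a record's value in the sensitive attribute its *label*. Some records are *sensitive*, and their labels are always hidden. Every other entry is either *positive* (it must be published) or *unmarked* (it may be hidden).

### 2.1 Association Rules

A *pattern* is a nonempty set of attribute-value pairs. A record *has* a pattern if all these values are visible in it. Let $supp(p)$ be the number of records that have $p$, and let $supp(p\cup\{s\})$ be the number of those with visible label $s$.

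Let $t$ be a sensitive record with true label $s$. Every nonempty set $I$ of its visible condition attributes gives a pattern $p=t[I]$ and a *rule* $p\to s$. Let $\theta\in(0,1)$ be the minimum confidence. As in [1], the minimum support is $0$, so the rule is *unsafe* if
$$supp(p\cup\{s\})>\theta\cdot supp(p).$$
A partial table is *safe* if none of its rules is unsafe. Its *cost* is the number of unmarked entries hidden, and OPT is the least cost of a safe partial table.

For $\theta=1/2$, the *excess* of a rule is $2\,supp(p\cup\{s\})-supp(p)$. A record that has $p$ contributes $+1$ if it shows the label $s$, and $-1$ otherwise. A rule is unsafe exactly when its excess is positive.

In our constructions, every unspecified condition entry receives a *fresh* value, one not used before. A *neutral* record is a nonsensitive record whose label belongs to no sensitive record. Adding an attribute with fresh values does not change OPT.

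### 2.2 Subcases

There are three regions that the owner might be allowed to hide:

- **A**: the labels of nonsensitive records;
- **B**: the condition entries of nonsensitive records;
- **C**: the condition entries of sensitive records.

A *subcase* is a nonempty set of regions. All entries in these regions are unmarked, and those in the other regions are positive. These are the seven subcases (a)–(g) of [1], where (a) is A and (b) is B. Each always has a safe partial table, obtained by hiding a whole region.

By Lemma 1 of [1], AB is equivalent to A. Indeed, if a nonsensitive record has hidden condition entries, we can restore them and hide its label. This raises neither the cost nor any confidence.

## 3 Complexity Results

The lower bounds below hold for $\theta=1/2$, with no bound on the number of distinct values or labels unless one is stated. The upper bounds hold for every rational $\theta\in(0,1)$. Throughout, $0<\varepsilon<1/2$ is a constant.

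**Theorem 1.** *Deciding whether a safe partial table exists is $\Sigma_2^p$-complete. In each of the seven subcases, deciding whether OPT is at most a given number is $\Sigma_2^p$-complete.*

**Theorem 2.** *Let $k$ be part of the input.*

*(i) In A and AB, approximating OPT within $n^{1/2-\varepsilon}$ or within $k^{1-\varepsilon}$ is $\Sigma_2^p$-hard, even with binary values and one sensitive record. The ratio $\min(48k,7\sqrt n)$ is achievable in expected polynomial time with an NP oracle.*

*(ii) In the other five subcases, approximating OPT within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard. The ratio $n$ is achievable in polynomial time with an NP oracle.*

**Theorem 3.** *Let $k$ be a sufficiently large constant.*

*(i) In A and AB, approximating OPT within $\Omega(k/\log k)$ is NP-hard.*

*(ii) In AC and ABC, approximating OPT within $\Omega(2^k)$ is NP-hard, and the ratio $7\cdot2^k/\theta$ is achievable in polynomial time.*

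*(iii) In B, C and BC, approximating OPT within $n^{1-\varepsilon}$ is NP-hard, provided $k\ge k(\varepsilon)$.*

Table 1 summarizes these bounds. The greedy ratio is stated in [1] with $k-1$ in place of $k$. We use the weaker form because a record has $2^k-1$ patterns.

| Subcases | $k$ in the input: $\Sigma_2^p$-hard / achievable with an NP oracle | $k$ fixed: NP-hard / achievable |
|---|---|---|
| A, AB | $n^{1/2-\varepsilon}$ / $7\sqrt n$ | $\Omega(k/\log k)$ / $k\ln2+1$ [1] |
| AC, ABC | $n^{1-\varepsilon}$ / $n$ | $\Omega(2^k)$ / $14\cdot 2^k$ |
| B, C, BC | $n^{1-\varepsilon}$ / $n$ | $n^{1-\varepsilon}$ for $k\ge k(\varepsilon)$ / $n$ |

**Table 1.** Approximation ratios for $\theta=1/2$.

Membership in $\Sigma_2^p$ is immediate: guess the hidden entries, and check the rule of every pair $(t,I)$. For hardness we use the $\Sigma_2^p$-complete problem of deciding
$$\exists x\,\forall y\ \neg\phi(x,y),\tag{1}$$
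where $\phi$ is a 3CNF formula [15]. Sections 4 and 5 prove the lower bounds, and Section 6 gives the algorithms.

## 4 Hardness of Hiding Condition Entries

### 4.1 Quota Systems

**Definition 1.** A *quota system* consists of a set $F$ of records on attributes $1,\dots,g$, with the following data.

- Each $r\in F$ has a 3CNF formula $\phi_r(u_1,\dots,u_g)$. A set of attributes is *forbidden* for $r$ if its indicator vector satisfies $\phi_r$. The empty set is not forbidden.
- Each attribute-value pair $x$ occurring in $F$ has an integer *quota* $q_x\ge0$, at most its number of occurrences.

A *selection* assigns a set $J_r$ of attributes to each record. It *violates* $r$ if $J_r$ is disjoint from some set forbidden for $r$. It *violates* $x=(i,v)$ if more than $q_x$ records containing $x$ have $i\in J_r$. Let $\nu$ be the least number of violations of a selection.

**Lemma 1.** *(i) Deciding whether $\nu=0$ is $\Sigma_2^p$-hard. (ii) For some $\delta>0$, distinguishing $\nu=0$ from $\nu\ge\delta|F|$ is NP-hard with $g=3$.*

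*Proof.* (i) Given (1), create attributes $(j,0),(j,1)$ for each $x_j$, and one attribute for each variable of $y$. A record $t$ has the formula $\phi$, with $u_{j,1}$ in place of $x_j$, together with clauses expressing $u_{j,0}\ne u_{j,1}$. For each $j$, a record $t_j$ agrees with $t$ on $(j,0)$ and $(j,1)$, and has the formula $u_{j,0}\wedge u_{j,1}$. Shared values have quota $1$, and all others have quota $0$.

If $x$ witnesses (1), take $J_t=\{(j,1-x_j)\}_j$ and $J_{t_j}=\{(j,x_j)\}$. Nothing is violated. Conversely, take a selection without violations. Each $J_{t_j}$ contains some $(j,x_j)$, and this defines $x$. By the quotas, $J_t$ contains none of these attributes and no attribute of $y$. Any $y$ satisfying $\phi(x,y)$ would then give a forbidden set disjoint from $J_t$.

(ii) Petrank [16] proved the following for some constants $\Delta$ and $\delta_0>0$. In 3-dimensional matching on three sets of size $\mu$, with each element in between $1$ and $\Delta$ triples, it is NP-hard to tell whether there is a perfect matching or every matching has size at most $(1-\delta_0)\mu$.

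Let the triples be the records, each with formula $u_1\wedge(u_2\vee u_3)$. Thus $r$ is not violated exactly when $1\in J_r$ or $\{2,3\}\subseteq J_r$. A value of attribute $1$ has quota one less than its number of occurrences. All other quotas are $1$. Given a perfect matching, select $\{2,3\}$ for its triples and $\{1\}$ for the rest. Nothing is violated.

Conversely, take a selection with $\nu$ violations. For each unviolated value of attribute $1$, pick a triple $r$ containing it with $1\notin J_r$. Discard $r$ if it or one of its values is violated. At least $\mu-\Delta\nu$ triples remain, and the quotas make them disjoint. So negative instances have $\nu\ge\delta_0\mu/\Delta\ge\delta_0|F|/\Delta^2$. ∎

We now add an attribute $0$ with distinct values of quota $0$, and add the clause $u_0$ to every formula. This preserves $\nu$, since deleting $0$ from $J_r$ removes one violation and creates at most one. Every forbidden set now contains $0$ and another attribute.

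### 4.2 Building the Table

The table has *base* attributes $0,\dots,g$ and $h$ *extra* attributes. Let $\mathcal Q$ be a family of $W\ge1$ nonempty sets of extra attributes. The construction has versions B and C, and version B is used only with $W=1$.

**Free records.** Each $r\in F$ becomes a record with value $0$ in all extra attributes and with its own label $s_r$. It is sensitive in version C and nonsensitive in version B.

**Record blocks.** For a set $I$ of base attributes, let $v_r(I)$ be the number of clauses of $\phi_r$ that $I$ falsifies. The indicator that a clause is falsified is a product of at most three factors $[i\notin I]$ or $1-[i\notin I]$. Expanding gives
$$1-v_r(I)=\sum_l\sigma_l\,[I\cap D_l=\emptyset],\qquad \sigma_l=\pm1,\tag{2}$$
with $O(|\phi_r|)$ terms. Represent term $l$ by a nonsensitive record that agrees with $r$ on the base attributes outside $D_l$. It has label $s_r$ if $\sigma_l=1$ and is neutral otherwise.

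In version C, the block of $r$ has $2W$ such records per term. In version B it has one per term, and also a *twin*: a sensitive record with true label $s_r$ that agrees with $r$ on all base attributes.

**Quota blocks.** For each pair $x$, process the sets $Q\in\mathcal Q$ in order of nonincreasing size. Let $p_{x,Q}$ be the pattern consisting of $x$ and the value $0$ in every attribute of $Q$. Suppose that $b$ records have it so far. Add $b+1-q_x$ nonsensitive records and one sensitive record, all with this pattern and a common new label. Later blocks do not have this pattern, so its rule has excess $-q_x$.

**Lemma 2.** *(i) If $\nu=0$, the table can be made safe by hiding only base entries of free records.*

*(ii) Suppose that hiding a set $X$ of additional entries makes all rules on two or more attributes safe. In version B, suppose also that $X$ contains no label. Then at least $\nu W$ entries of $X$ lie in blocks.*

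*Proof.* Let $I$ be a nonempty set of base attributes, and suppose that the block of $r$ is untouched. By (2), $r$ and its block together contribute the following to the excess of $r[I]\to s_r$:
$$2W(1-v_r(I))-1\ \text{ in version C},\qquad [\,r[I]\text{ is visible}\,]-v_r(I)\ \text{ in version B}.\tag{3}$$
In version C the rule exists only if $r[I]$ is visible. All other records contribute at most $0$. If $I$ is forbidden, no other record has $r[I]$: other free records and their blocks differ in attribute $0$, and a quota block shares only one base value. In that case (3) is the exact excess.

(i) Hide the entries given by a selection without violations. If $r[I]$ is visible, then $v_r(I)\ge1$, so (3) is never positive. A rule for $s_r$ that uses an extra attribute has $supp(p\cup\{s_r\})=0$.

The rule on $p_{x,Q}$ loses at most $q_x$ negative contributions, so it stays safe. The rules for the same label on its subpatterns have the same positive contributions and at least as many negative ones. The remaining rules for that label contain a fresh value and are safe.

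(ii) Let $J_r$ be the set of base attributes hidden in $r$. Suppose that this selection violates $r$. In version C, some rule of $r$ on a forbidden set would have excess $2W-1$ if the block were untouched. Each hidden entry of the block lowers this by at most $2$, so at least $W$ are hidden. In version B the excess would be $1$, so at least one is hidden.

Suppose that the selection violates $x$. For each $Q$, the rule on $p_{x,Q}$ loses more than $q_x$ negative contributions. It is therefore unsafe unless its block has a hidden entry. This again gives $W$ entries. Different violations concern different blocks. ∎

A record block has $O(W|\phi_r|)$ records. A quota block has $O(|F|)$ records if all sets in $\mathcal Q$ have the same size, and also if $h$ is constant.

### 4.3 Existence, and Subcases AC and ABC

Here we use version C.

*Existence.* Take $h=W=1$, leave the condition entries of the free records unmarked, and mark every other visible entry positive. By Lemma 2, a safe partial table exists exactly when $\nu=0$. Lemma 1(i) gives the first statement of Theorem 1. The second follows from the gaps in Theorem 2.

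*Fixed $k$.* Start from Lemma 1(ii), take $h=k-4$, and let $\mathcal Q$ contain all nonempty sets of extra attributes. Then either $\mathrm{OPT}\le3|F|$ or $\mathrm{OPT}\ge\delta(2^{k-4}-1)|F|$. This is the lower bound in Theorem 3(ii).

*Unbounded $k$.* Start from a system of size $m$ given by Lemma 1(i). Take $h=\lceil c\log_2m\rceil$ for a constant $c$, and let $\mathcal Q$ contain all sets of size $\lfloor h/2\rfloor$. Then $W\ge m^c/(h+1)$. For large $m$ we have $n\le Wm^{c_0}$, with $c_0$ independent of $c$. Either $\mathrm{OPT}\le m$ or $\mathrm{OPT}\ge W$, and $W/m>n^{1-\varepsilon}$ when $c$ is large. This is the lower bound in Theorem 2(ii) for AC and ABC.

### 4.4 Subcases B, C and BC

When labels cannot be hidden, a constant number of attributes suffices to make chosen entries very expensive to hide.

Let $T$ be the table built with $h=W=1$, in version B for subcase B and in version C otherwise. Add $w+2$ *new* attributes with fresh values. To *lock* an entry $r[i]$ to depth $d\ge1$, choose $w$ new attributes in which $r$ received a fresh value. For each chosen attribute $j$:

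1. Add a *cell* of three records with the pattern $r[\{i,j\}]$ and a common new label. Two are nonsensitive and one is sensitive.
2. Lock the six entries of the cell in attributes $i$ and $j$ to depth $d-1$.

Locking to depth $0$ does nothing. Locking an entry to depth $d$ adds at most $(6w)^d$ records. Obtain $T'$ by locking, to depth $d$, every original condition entry of every block record of $T$.

A cell record inherits exactly two values, at least one of them in a new attribute. Hence the rules of $T$ on two or more attributes have the same counts in $T'$.

Different cells have different patterns, because the more recently created value of the pattern is $r[j]$, and it identifies $r$. Any record other than $r$ that has both values must have inherited them. So only $r$ and the cell have the cell's pattern.

**Lemma 3.** *If $\nu=0$, the solution of Lemma 2(i) makes $T'$ safe. If $\nu>0$, every safe partial table of $T'$ that hides nothing in region A costs at least $w^d$.*

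*Proof.* Let $\nu=0$. The rules of $T$ gain only negative contributions. Now consider a rule of an old record that uses a new attribute, or a rule of a cell record that uses one of its fresh values. No record showing the relevant label has this pattern, so the rule is safe. Every other rule uses a subset of a cell's pattern. It has two positive contributions, and negative ones from $r$ and from the cell's sensitive record.

Let $\nu>0$. By Lemma 2(ii), an entry locked to depth $d$ is hidden. Whenever a locked entry is hidden, each of its $w$ cells must hide one of its six locked entries, since otherwise the cell's rule has excess $2-1=1$. By induction on the depth, at least $w^d$ entries are hidden. ∎

Let $T$ have $m$ entries. Fix $w$ with $w\ge(6w)^{1-\varepsilon/2}$, and take $d=\lceil c\log_2 m\rceil$. Then $T'$ has $n=O(m^2(6w)^d)$ entries, which is polynomial in $m$. The gap $w^d/m$ exceeds $n^{1-\varepsilon}$ for a large constant $c$. Lemma 1(i) now gives the remaining lower bounds in Theorem 2(ii). Lemma 1(ii) gives Theorem 3(iii), with $k(\varepsilon)=w+7$.

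## 5 Hardness of Case (a)

We now treat A, and hence AB.

### 5.1 A Fixed Number of Attributes

A set of records *hits* a family of patterns if, for every pattern, some record in the set has it.

**Lemma 4.** *Fix $k$. Given a set $U$ of records that hits a family $\mathcal P$, one can build in polynomial time an instance of A whose optimum is the least size of a subset of $U$ that hits $\mathcal P$.*

*Proof.* Delete every pattern properly contained in another, and duplicate every record. The least size does not change. Give these $2|U|$ records the label $s$.

If $a_p\ge2$ of them have $p\in\mathcal P$, add $a_p-2$ neutral records and one sensitive record of true label $s$, all with pattern $p$. For each proper subpattern of $p$, add $2|U|$ neutral records with that subpattern.

No pattern of $\mathcal P$ contains another, so each rule $p\to s$ with $p\in\mathcal P$ has excess exactly $1$. It becomes safe exactly when we hide the label $s$ of a record that has $p$. All other rules are safe and remain so. ∎

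*Proof of Theorem 3(i).* A *game* is a bipartite graph with a nonempty set of accepted pairs of answers on each edge. Its *value* is the largest fraction of edges satisfied by an assignment of answers to the vertices.

Feige [12] showed that, for 3CNF formulas with three variables per clause and five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies a fixed positive fraction of the clauses. Take the clause-variable game, with three copies of each clause and five of each variable. This game is $15$-regular, has at most $7$ answers, and has value either $1$ or bounded away from $1$. Properly color its edges with $15$ colors.

By Raz's theorem [17], the $\rho$-fold product of this game has value either $1$ or at most $2^{-\gamma\rho}$, for a constant $\gamma>0$. Fix an integer $R\ge2$, and choose $\rho=O(\log R)$ with $2^{-\gamma\rho}<1/(2R^2)$. Let $V$ be the vertex set of the product, and put $\ell=3\rho$.

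Give each answer $a\in[7]^\rho$ a codeword $E(a)\subseteq[\ell]\times[R]$, with one element for each first coordinate. We require that every set of at most $\ell R/4$ elements contain the codewords of at most $R$ answers. By the AM-GM inequality, a random codeword lies in a given such set with probability at most $4^{-\ell}$. So a random code fails with probability at most $2^{\ell R}(7^\rho4^{-\ell})^{R+1}<1$. A suitable code has constant size and can be found by exhaustive search.

Let $U=V\times[\ell]\times[R]$. The record $(v,i,c)$ has two kinds of attributes.

- For each $j\le\rho$ and each color, one attribute holds the edge of that color at the coordinate $v_j$.
- For each side of the graph and each $(i',c')$, one attribute is $1$ if $v$ is on that side and $(i,c)=(i',c')$, and is $0$ otherwise.

There are $15\rho+2\ell R=O(R\log R)$ attributes. For an edge $uv$ of the product, fixing $\rho$ attributes of the first kind selects exactly the records of $u$ and $v$. Fixing attributes of the second kind to $0$ then removes any chosen records. So every subset of the records of $u$ and $v$ is defined by a pattern. Put this pattern in $\mathcal P$ if the subset meets $(\{u\}\times E(a))\cup(\{v\}\times E(b))$ for every accepted pair $(a,b)$.

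If the value is $1$, the codewords of a satisfying assignment hit $\mathcal P$ with $\ell|V|$ records.

Conversely, suppose that $S$ hits $\mathcal P$ and $|S|\le\ell R|V|/16$. Let $L(v)$ be the set of answers $a$ with $\{v\}\times E(a)\subseteq S$. For each edge $uv$, the records of $u$ and $v$ outside $S$ define a pattern that is not in $\mathcal P$. Hence $L(u)\times L(v)$ contains an accepted pair.

At most a quarter of the vertices have more than $\ell R/4$ records in $S$. By regularity, at least half of the edges have $|L(u)|,|L(v)|\le R$. Choosing answers at random from the lists shows that the value is at least $1/(2R^2)$, and hence is $1$.

By Lemma 4, approximation within $R/16$ is NP-hard. For a given $k$, take $R=\Theta(k/\log k)$. ∎

### 5.2 An Unbounded Number of Attributes

The owner could defeat the record blocks of Section 4 by hiding their labels. We therefore use many small gadgets, and let the adversary ignore those that the owner has touched.

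**Definition 2.** A *slot system* of width $\ell$ has a set $V$ of *slots*. Each slot has a 3CNF formula with its own $\ell$ variables and at most $\ell$ clauses. A *configuration* switches some slots off and gives each remaining slot a satisfying assignment.

The system also has *terms*. A term consists of a sign, a nonempty set of slots, and a conjunction of literals of those slots. Each slot belongs to at most $\ell$ terms. A term is *active* if its slots are on and its literals are true. The *score* is the sum of the signs of the active terms. A set $Z\subseteq V$ is *blocking* if every configuration with $Z$ off has score at most $0$.

**Lemma 5.** *Let $\tau$ be the least size of a blocking set. One can build in polynomial time a binary instance of A with one sensitive record, $k=(2\ell+1)|V|$, $N=O(\ell^3|V|)$, and $\tau\le\mathrm{OPT}\le6\ell^2\tau$.*

*Proof.* Introduce a $0/1$ variable $\xi_v$ for each slot and a variable $\xi_z$ for each literal. Write each term as its sign times the product of the variables of its slots and literals, and let $\Phi$ be the sum of these. For a slot $v$, with sums ranging over its own formula, put
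$$G_v=\xi_v\Big(\sum_{\text{literals }z}\xi_z-\ell\Big)-(\ell+1)\Big(\sum_{\text{variables }z}\xi_z\xi_{\bar z}+\sum_{\text{clauses }\kappa}\ \prod_{z\in\kappa}\xi_{\bar z}\Big).$$
Let $P=2\Phi+2\ell\sum_vG_v$.

Call $v$ *proper* if $\xi_v=1$ and its literal variables encode a satisfying assignment. In that case $G_v=0$. If $v$ is not proper, setting all its variables to $0$ does not decrease $P$. Indeed, if $\xi_v=0$, its terms already vanish and $G_v\le0$. If $\xi_v=1$, then $G_v\le-1$, while $2\Phi$ drops by at most $2\ell$.

Write $P$ as a sum of monomials with coefficients $\pm1$, allowing repetition. Create an attribute for each variable $\xi_i$, and a sensitive record that is $0$ everywhere and has true label $s$. For each monomial, create a record that is $1$ on its variables and $0$ elsewhere. It has label $s$ if the coefficient is $+1$ and is neutral otherwise. The rule on a set $I$ of attributes has excess $P(\xi)-1$, where $\xi_i=[i\notin I]$.

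Given a blocking set $Z$, hide the label $s$ in every record whose monomial involves a slot of $Z$. This costs at most $6\ell^2|Z|$. All monomials involving $Z$ now contribute at most $0$. So any excess is at most $P(\xi)-1$ for some $\xi$ that vanishes on the slots of $Z$. Zeroing the improper slots bounds $P(\xi)$ by twice the score of a configuration with $Z$ off. Hence the table is safe.

Conversely, take a safe partial table. For each hidden label $s$, choose a slot $v$ such that $\xi_v$ occurs in the record's monomial. Let $Z$ be the set of chosen slots. A configuration with $Z$ off defines a nonempty pattern that none of these records has. Its rule has excess $2\cdot\text{score}-1\le0$. So $Z$ is blocking. ∎

We use the following theorem of Guruswami, Umans and Vadhan [8]. For fixed $\alpha>0$ and $2\le K\le2^m$, there is a bipartite graph with $2^{m+1}$ left vertices, left degree $D=O((m\log K)^{1+1/\alpha})$, and $M\le D^2K^{1+\alpha}$ right vertices, such that
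$$|\Gamma(S)|\ge\tfrac34D|S|\quad\text{for every left set $S$ with }|S|\le K.\tag{4}$$
Here $\Gamma$ denotes the neighborhood. Neighbors are computable in time polynomial in $m$.

*Proof of the lower bound in Theorem 2(i).* Pad (1) so that $x$ has $m$ bits, $\phi$ has size at most $m$, and $m$ is large. Regard $x$ as an integer in $[0,2^m)$. Put $\alpha=\varepsilon/2$ and $K=m^c$, for a large integer constant $c$. Below, $\mathrm{poly}(m)$ denotes a polynomial whose degree does not depend on $c$.

Identify the dyadic subintervals of $[0,2^m)$ with distinct left vertices of the expander. By (4), they have distinct neighborhoods, so $D\ge4$ for large $m$. Then (4) also gives $M\ge3K$. Round $M$ up to a power of two.

**The slot system.** Take the butterfly network whose $M$ inputs are the right vertices. It has $\log_2M+1$ levels of $M$ nodes, degree at most $4$, and one downward path from each input to each output. A node at level $l$ lies on the paths from $2^l$ inputs to $M/2^l$ outputs.

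Place $2m$ slots at each node, and call two slots adjacent if their nodes are. The *moves* of a slot are the following pairs of integers in $[0,2^m]$:

- every pair $(a,a)$;
- every pair $(x,x+1)$ such that $\phi(x,y)$ holds for some $y$;
- at an input $j$, every pair $(a,b)$ such that $[a,b)$ is dyadic and $j\in\Gamma([a,b))$.

A *route* is a path of distinct slots that make moves $(a_0,a_1),(a_1,a_2),\dots,(a_{L-1},a_L)$, with $a_0=0$ and $a_L=2^m$.

A *state* of a slot $v$ consists of a move $(a_v,b_v)$, a predecessor and a successor. The predecessor is an adjacent slot or, if $a_v=0$, may be *start*. The successor is an adjacent slot or, if $b_v=2^m$, may be *end*. Encode the integers in binary, and use one indicator bit for each possible predecessor and successor. With auxiliary variables, including $y$, a 3CNF formula of size $\mathrm{poly}(m)$ describes the states.

An ordered pair $(v,v')$ is a *link* if $v'$ is the successor of $v$ and $v$ is the predecessor of $v'$. The score counts:

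- $-1$ for each slot that is on;
- $+1$ for each start, each end and each link;
- $-1$ for each link $(v,v')$ and each bit in which $b_v$ and $a_{v'}$ differ.

This is a slot system of width $\mathrm{poly}(m)$.

A route gives a configuration of score $1$. Conversely, in any configuration, the links with $b_v\ne a_{v'}$ contribute at most $0$. The other links divide the slots that are on into paths and cycles. A cycle contributes $0$. A path contributes a positive amount only if it has both a start and an end, and then it is a route. Thus a set is blocking exactly when it meets every route.

**Positive instances.** Let $x$ witness (1). Every route has a move $(a,b)$ with $a\le x<b$, and it must be of the third kind. Only $m+1$ dyadic intervals contain $x$. The slots at their neighbors meet every route, so $\tau\le2m(m+1)D=\mathrm{poly}(m)$.

**Negative instances.** Now every $(x,x+1)$ is a move of every slot. Given $Z$ with $|Z|\le K/8$, we find a route that avoids $Z$.

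Call an input *bad* if more than $M/4$ of its downward paths meet a node holding a slot of $Z$, and *good* otherwise. Each node lies on $M$ paths, so at most $4|Z|\le K/2$ inputs are bad.

Call a dyadic interval *heavy* if it has more than $D/2$ bad neighbors, and *light* otherwise. For a set $S$ of at most $K$ heavy intervals, (4) gives $\frac34D|S|\le K/2+\frac12D|S|$, so $|S|\le K/2$. Hence there are at most $K/2$ heavy intervals in all.

Starting from $[0,2^m)$, repeatedly halve any heavy interval of length greater than $1$. This gives a partition into at most $K/2+1\le K$ intervals, each light or a singleton. By (4), any set $S$ of its light intervals has at least $D|S|/4\ge|S|$ good neighbors. By Hall's theorem, the light intervals can be assigned distinct good neighbors. Assign further distinct good inputs to the remaining singletons, which is possible because $M\ge3K$. Let $j_1,j_2,\dots$ be the assigned inputs, in the order of their intervals. The slots at $j_i$ can make the move across the $i$th interval.

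For each $i$, at least $M/2$ outputs are reached from both $j_i$ and $j_{i+1}$ by paths that avoid the nodes of $Z$. Choose one uniformly and independently, and walk from $j_i$ through it to $j_{i+1}$. Each input is an end of at most two walks. So the expected number of walks through a node at level $l$ is at most
$$2\cdot2^l\cdot\frac{M/2^l}{M/2}=4.$$
The probability that at least $m$ walks meet this node is at most $4^m/m!$. There are polynomially many nodes, so for some choice every node meets fewer than $m$ walks.

The concatenated walk then visits each node at most $2m$ times, and each visit can use its own slot. Make the $i$th interval's move at $j_i$, and moves $(a,a)$ elsewhere. This is a route avoiding $Z$. Hence $\tau>K/8$.

**The gap.** By Lemma 5, OPT is either at most $\mathrm{poly}(m)$ or greater than $K/8$. Both $N$ and $k$ are at most $K^{1+\varepsilon/2}\mathrm{poly}(m)$. For large $c$, the gap exceeds $\max(N,k+1)^{1-\varepsilon}$, which is at least $k^{1-\varepsilon}$ and at least $n^{1/2-\varepsilon}$. ∎

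## 6 Computing a Safe Partial Table

Now let $\theta$ be arbitrary. To get ratio $n$ in any subcase, test whether the table is already safe, and otherwise hide a whole region. The test takes one NP query, or polynomial time if $k$ is fixed.

For a rule $p\to s$ of the input table, let $U_{p,s}$ be the set of nonsensitive records with pattern $p$ and label $s$. Put
$$\beta_{p,s}=\max\big(0,\ |U_{p,s}|-\lfloor\theta\,supp(p)\rfloor\big).$$

### 6.1 Algorithm for AC and ABC

Let $k$ be fixed. Minimize $\sum_rz_r$ over $z\ge0$, subject to
$$\beta_{p,s}\,z_t+\sum_{r\in U_{p,s}}z_r\ge\beta_{p,s}\tag{5}$$
for every sensitive record $t$ and each of its rules $p\to s$. Hiding entries cannot increase $supp(p)$. So a safe partial table hides a condition entry of $t$, or entries of at least $\beta_{p,s}$ records of $U_{p,s}$. The value of the linear program is therefore at most OPT.

Let $Y$ be the set of sensitive records with $z_t\ge1/2$, so that $|Y|\le2\,\mathrm{OPT}$. Call a rule *live* if it belongs to a sensitive record outside $Y$.

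**Step 1.** For each distinct live rule, hide the labels of $\beta_{p,s}$ records of $U_{p,s}$. By (5), $\beta_{p,s}\le2\sum_{r\in U_{p,s}}z_r$. Each record lies in fewer than $2^k$ of these sets, so this step costs at most $2^{k+1}\mathrm{OPT}$. All live rules are now safe.

**Step 2.** For each $t\in Y$ in turn, hide its $k$ condition entries, and then make the live rules safe again by hiding labels.

To bound the cost of this repair, consider a pattern of $t$ whose support drops from $b$ to $b-1$. The permitted count $a=\lfloor\theta b\rfloor$ drops by at most $1$, and only if $a\ge1$. Each label that occurs exactly $a$ times with this pattern then needs at most one more hidden entry. Since $b<(a+1)/\theta$, there are at most $b/a\le2/\theta$ such labels. Hiding a label makes no rule unsafe. So $t$ costs at most $k+2^{k+1}/\theta$.

Only live rules remain at the end, so the table is safe. The total cost is at most
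$$(2^{k+1}+2k+2^{k+2}/\theta)\,\mathrm{OPT}\le(7\cdot2^k/\theta)\,\mathrm{OPT}.$$
This completes the proof of Theorem 3.

### 6.2 Algorithm for Case (a) with Many Attributes

As observed in [1], subcase A asks us to hide at least $\beta_{p,s}$ labels in each set $U_{p,s}$. If $2^k\le N$, the greedy algorithm of [1] runs in polynomial time and has ratio at most $k\ln2+1$.

Otherwise there are fewer than $4^k$ constraints, and we use standard randomized rounding. Minimize $\sum_rz_r$ subject to $0\le z\le1$ and $\sum_{r\in U_{p,s}}z_r\ge\beta_{p,s}$. An NP oracle lets us find a violated constraint, so the ellipsoid method solves this program in polynomial time. Hide the label of each nonsensitive record $r$ independently with probability $\min(1,24kz_r)$.

Fix a constraint. Suppose that a demand $\beta'\ge1$ remains after counting the labels hidden with probability $1$. The expected number of other hidden labels in its set is at least $24k\beta'$. By the Chernoff bound, the constraint fails with probability at most $e^{-3k}$. So some constraint fails with probability at most $4^ke^{-3k}<1/4$.

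By Markov's inequality, the cost exceeds $48k\sum_rz_r$ with probability at most $1/2$. We check the cost directly and safety with the oracle, and repeat until both checks pass. The expected number of rounds is at most four.

The ratio is at most $48k$. It is also at most $N$, because only labels are hidden. Since $\min(48k,N)\le7\sqrt n$, this completes the proof of Theorem 2, and with it the proof of Theorem 1.

## 7 Conclusions

We strengthened the NP-hardness theorems of [1] to $\Sigma_2^p$-completeness. We also found the optimal exponent of approximation in every subcase, for algorithms with an NP oracle and assuming that the polynomial hierarchy does not collapse. With a fixed number of attributes, the achievable ratio is nearly linear in $k$, exponential in $k$, or nearly linear in the table size, depending on what may be hidden.

Three questions remain. In case (a) with fixed $k$, the bounds differ by a factor $O(\log k)$. The reductions of Section 4 use many distinct labels, and they do not settle the case of a bounded number of labels. Finally, our lower bounds are proved only for minimum confidence $1/2$.
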